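# Local Picard sweeps for first-order mean field games: potential structure, instability and friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mészáros and Osborne solve their particle discretization of displacement monotone Mean Field Games (MFGs) by repeated backward sweeps of one-step problems, and observe convergence on long time horizons. We ask which structure of the game is responsible, assuming that the one-step problems are solved exactly. For potential games with quadratic kinetic energy, the sweep is a discrete Klein–Gordon equation with an absorbing boundary at the terminal time. If such a game is displacement monotone, we prove global linear convergence for every horizon, time-step and number of particles. The rate is explicit, and its exponential dependence on the horizon is sharp. Without monotonicity, the iterates still approach the set of discrete equilibria, provided the time-step is small and the potentials decrease at most linearly. Displacement monotonicity alone does not suffice. Among smooth displacement monotone Hamiltonians with constant velocity at zero momentum, those of potential games with quadratic kinetic energy are the only ones for which the sweep converges under all added convex potential costs. Finally, a friction term restores global linear convergence at small time-steps for non-separable displacement monotone games, under one additional regularity assumption.

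## 1 Introduction

Mean Field Games, introduced by Lasry–Lions [9] and Huang–Malhamé–Caines [7], describe equilibria of large populations of optimizing agents. In the absence of noise, the value function $u$ and the population $\rho$ solve

$$
\begin{cases}
-\partial_tu+H(x,-D_xu,\rho)=0,\qquad \partial_t\rho+D_x\cdot\big(\rho\,D_pH(x,-D_xu,\rho)\big)=0,\\
u(T,\cdot)=g(\cdot,\rho(T)),\qquad \rho(0)=\rho_0 .
\end{cases}\tag{1.1}
$$

For suitably regular displacement monotone data, this system is well posed on every horizon [12]. Mészáros and Osborne [13] discretized its characteristics with $N$ particles and $M$ time-steps, and proved that the discrete solutions converge.

To compute these solutions they proposed *Algorithm B*, which we call *the sweep*. It visits the time intervals from last to first and solves a one-step forward-backward problem on each. The state enters from the previous sweep, and the momentum from the interval just treated. Their experiments show convergence up to $T=32$. They prove an a posteriori bound and leave convergence open.

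It is tempting to attribute this behaviour to displacement monotonicity, on which the rest of their analysis rests. We ask instead: *for which games does the sweep converge on every horizon?*

**Brief review of related work.**

*Iterative methods for MFGs.* Local-in-time Picard iterations for McKean–Vlasov systems were studied by Chassagneux–Crisan–Delarue [2], whose recursive method inspired the sweep. Potential structure is known to help fictitious play [1]. Meynard [14] proved linear convergence of an extragradient method when displacement monotonicity is strong in the control. That method propagates information across all of $[0,T]$ in each iteration, and we do not claim that the sweep is cheaper.

*Decomposition in time.* The sweep is a non-overlapping Schwarz method whose subdomains are single time-steps. For linear-quadratic control, two subdomains were analysed by Gander–Kwok [3] and Gander–Lu [4]. A parallel method with many subdomains of fixed length was analysed by Lu–Vanzan [11]. Spectral radii larger than one were observed numerically for related block Gauss–Seidel iterations [6, 18]. Robin transmission conditions, of which our friction is an instance, appear in [3, 8]. We treat nonlinear games, possibly non-potential or non-monotone, with subdomains that shrink with the mesh.

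*Tools.* The link between over-relaxation and damped waves is due to Garabedian [5], and the energy argument for over-relaxation is classical [15]. Sidewise estimates, which exchange the roles of space and time, come from the control of one-dimensional waves [19].

**Our contributions.**

Let $H=\frac12|p|^2-f(x,\mu)$, and let $F,G$ be the lifts of $D_xf,D_xg$ to random variables. We show that the sweep is a finite difference scheme for

$$
\partial_s^2U-\partial_t^2U+F(U)=0,\qquad U|_{t=0}=\xi,\qquad \big(\partial_sU+\partial_tU+G(U)\big)\big|_{t=T}=0. \tag{1.2}
$$

Here the time $t$ of the game acts as a space variable, and $s$ is a sheared iteration count. If $F$ and $G$ are gradients, (1.2) has an energy, which escapes only at $t=T$. If they are merely monotone, they can feed energy into the wave. This leads to three groups of results.

1. For displacement monotone potential games with this Hamiltonian, $O\big(M(1+L_gT)^2e^{2T\sqrt{L_f}}\log(1/\varepsilon)\big)$ sweeps reduce the error in the action by a factor $\varepsilon$ (Theorem 4.1). Here $L_f,L_g$ are the Lipschitz constants of $F,G$. The exponent is sharp (Proposition 4.2). For small time-steps and potentials that decrease at most linearly, convergence to the set of equilibria needs no monotonicity (Theorem 4.3).

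2. The sweep fails beyond an explicit horizon for a linear, strongly displacement monotone terminal coupling (Proposition 4.4). More generally, we characterize the Hamiltonians for which it converges under all added convex potential costs, among smooth displacement monotone ones with $D_pH(x,0,\mu)$ constant (Theorem 4.5). No non-separable Hamiltonian in this class qualifies.

3. With enough friction and a small time-step, the sweep converges globally and linearly for every displacement monotone game whose lifted velocity $D_pH$ is $C^{1,1}$. For $H=\frac12|p|^2-f$, no step restriction is needed, and the exponential factor in $T$ becomes quadratic (Theorem 4.6).

**Outline.**

Sections 2 and 3 introduce the discrete problem and the sweep, and Section 4 states the results. Section 5 treats potential games, Section 6 instability and sharpness, and Section 7 friction. Appendix A proves a lemma on Laplace transforms.

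## 2 Setting and Discrete Problem

### Basic notation.

Let $\Omega=[0,1]^d$ carry Lebesgue measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(\Omega;\mathbb R^d)$, and $\mathcal L_X$ for the law of $X$.

Given a partition of $\Omega$ into $N$ sets of positive measure, $\mathcal V\simeq(\mathbb R^d)^N$ is the space of random variables that are constant on each set. The initial state is some $\xi\in\mathcal V$. The *lifts*

$$
P(X,Y)=D_pH(X,Y,\mathcal L_X),\qquad Q(X,Y)=D_xH(X,Y,\mathcal L_X),\qquad G(X)=D_xg(X,\mathcal L_X)
$$

take values in $\mathcal V$ when $X,Y\in\mathcal V$.

A *cost* is a continuous function $h:\mathbb R^d\times\mathcal P_2(\mathbb R^d)\to\mathbb R$ such that $h(\cdot,\mu)\in C^2$ and $D_xh$ is Lipschitz, with the $\mathcal W_1$ metric on measures. It is *displacement monotone* if its lift $X\mapsto D_xh(X,\mathcal L_X)$ is monotone on $L^2$. It is *potential* if this lift is the gradient of a functional on $L^2$. A *convex potential cost* has both properties.

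### Standing assumptions.

We always assume the following.

**(A1)** The function $g$ is a cost. The Hamiltonian $H$ is continuous, $H(\cdot,\cdot,\mu)\in C^2$, the maps $D_pH$ and $D_xH$ are Lipschitz, and $D^2_{pp}H\ge c_0I$ for some $c_0>0$.

We let $L$ bound the Lipschitz constants of these derivatives and of $P,Q,G$, using the sum norm on pairs. Except in Theorem 4.3, we also assume displacement monotonicity.

**(A2)** The cost $g$ is displacement monotone, and for all $X,X',Y,Y'\in L^2$,
$$\langle P(X,Y)-P(X',Y'),Y-Y'\rangle-\langle Q(X,Y)-Q(X',Y'),X-X'\rangle\ge0 .$$

### The discrete Hamiltonian system.

The characteristics of (1.1) solve

$$
\dot X=P(X,Y),\qquad \dot Y=-Q(X,Y),\qquad X(0)=\xi,\qquad Y(T)=-G(X(T)). \tag{2.1}
$$

With $\tau=T/M$, the scheme of [13] reads

$$
X_n=X_{n-1}+\tau P(X_n,Y_{n-1}),\qquad Y_{n-1}=Y_n+\tau Q(X_n,Y_{n-1}),\qquad 1\le n\le M, \tag{2.2}
$$

with $X_0=\xi$ and $Y_M=-G(X_M)$.

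We use the following facts from [13, Theorems 4.1, 4.2, 5.1 and Section 7]. Under (A1)–(A2), system (2.2) has a unique solution $(X^*,Y^*)$ in $\mathcal V$ when $\tau\le\tau_\dagger(T,c_0,L)$. If $(\bar X,\bar Y)$ solves (2.1) in $\mathcal V$, then

$$
\max_n\big(\|X_n^*-\bar X(n\tau)\|+\|Y_n^*-\bar Y(n\tau)\|\big)=O(\tau). \tag{2.3}
$$

For a sequence $v=(v_n)_{n=1}^M$ in $\mathcal V$ we write $|v|_\tau^2=\tau\sum_{n=1}^M\|v_n\|^2$.

## 3 The Sweep

### 3.1 Definition

Fix a friction $\gamma\ge0$ and an initial guess $(X^0_n)_{n=1}^M\in\mathcal V^M$. Set $X_0^j=\xi$ for all $j$. Given $X^j$, solve for $n=M,M-1,\dots,1$

$$
\begin{aligned}
X_n^{j+1}&=X_{n-1}^{j}+\tau P(X_n^{j+1},Y_{n-1}^{j+1}),\\
Y_{n-1}^{j+1}&=Y_n^{j+1}+\tau Q(X_n^{j+1},Y_{n-1}^{j+1})-\gamma\,(X_n^{j+1}-X_n^j),
\end{aligned}\tag{3.1}
$$

where $Y_M^{j+1}=-G(X_M^{j+1})$. We write $X^{j+1}=\mathcal S(X^j)$. Fixed points of $\mathcal S$ correspond exactly to solutions of (2.2).

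For $\gamma=0$, this is Algorithm B with exact local solves, as in the a posteriori bound of [13, Section 8]. Unless friction is mentioned, $\gamma=0$.

Each local problem has the form $U=a+\tau P(U,V)$, $V=b(U)+\tau Q(U,V)$, with $\operatorname{Lip}(b)\le L+\gamma$. Substituting the first equation into $b(U)$ gives a contraction when $\tau L(2+L+\gamma)<1$. In that case $\mathcal S$ is well defined and continuous. It is $C^1$ if $P,Q,G$ are.

**Remark 3.1.** For $j<M$, the value $X^j_M$ does not depend on $\xi$. So in general at least $M$ sweeps are needed.

### 3.2 Quadratic kinetic energy

Suppose that

$$
H(x,p,\mu)=\tfrac12|p|^2-f(x,\mu) \tag{3.2}
$$

for a cost $f$ with lift $F$. Let $L_f,L_g$ be Lipschitz constants of $F,G$. Eliminating $Y$ from (3.1) gives, for $1\le n<M$,

$$
\begin{aligned}
X_n^{j+1}+X_n^j-X_{n-1}^j-X_{n+1}^{j+1}&=-\tau^2F(X_n^{j+1})-\gamma\tau(X_n^{j+1}-X_n^j),\\
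X_M^{j+1}-X_{M-1}^j&=-\tau G(X_M^{j+1})-\tau^2F(X_M^{j+1})-\gamma\tau(X_M^{j+1}-X_M^j).
\end{aligned}\tag{3.3}
$$

If $F,G$ are monotone, these equations are uniquely solvable for every $\tau$. Without monotonicity, they are uniquely solvable when $\tau L_g+\tau^2L_f<1$.

Place $X_n^j$ at $(s,t)=((2j-n)\tau,n\tau)$. The first left-hand side in (3.3) is then the four-point stencil of $\tau^2(\partial_s^2-\partial_t^2)$, and (3.3) discretizes (1.2). Friction adds the term $2\gamma\partial_sU$. We use this picture only as a guide.

Introduce the velocities $V_n=(X_n-X_{n-1})/\tau$ and the residual

$$
\mathcal A(X)_n=V_n+G(X_M)+\tau\sum_{m=n}^MF(X_m),
$$

whose zeros are the solutions of (2.2). If $F,G$ are monotone, summation by parts shows that $V\mapsto\mathcal A$ is $1$-strongly monotone for $|\cdot|_\tau$. Thus (2.2) then has a unique solution for every $M$.

If $F=\nabla\mathcal F$ and $G=\nabla\mathcal G$, then $\mathcal A$ is the gradient in $V$, for $|\cdot|_\tau$, of the action

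$$
J(X)=\tfrac12|V|_\tau^2+\tau\sum_{n=1}^M\mathcal F(X_n)+\mathcal G(X_M).
$$

Finally, we set

$$
K=(1+L_gT)\,e^{T\sqrt{L_f}},\qquad \ell=L_g+TL_f .
$$

## 4 Main results

We begin with potential games.

**Theorem 4.1 (Linear convergence for potential games).** *Let $H$ be given by (3.2), and let $f,g$ be convex potential costs. For all $T,M,N$, every initial guess and every $j\ge0$,*

$$
J(X^{j+2M})-J(X^*)\le\Big(1-\frac1{1+K^2}\Big)\big(J(X^j)-J(X^*)\big). \tag{4.1}
$$

*Moreover, $J(X^j)$ is non-increasing, and for $j\ge1$,*

$$
\max_n\|X_n^j-X_n^*\|^2\le2T\big(J(X^j)-J(X^*)\big),\qquad \max_n\|Y^j_n-Y^*_n\|\le\ell\max_n\|X^j_n-X^*_n\|.
$$

When $L_f=L_g=1$, we have $K^2=(1+T)^2e^{2T}$. The exponent $2$ cannot be lowered.

**Proposition 4.2 (Sharpness in the horizon).** *For each $\varepsilon\in(0,1)$ there is a game as in Theorem 4.1, with $d=N=L_f=L_g=1$, that has the following property. For all large $T$, and all $M$ large depending on $T$, the matrix $D\mathcal S(X^*)$ has an eigenvalue $\nu$ with $|\nu|^{4M}>1-e^{-(2-\varepsilon)T}$. In particular, the factor in (4.1) cannot be replaced by $1-e^{-(2-\varepsilon)T}$.*

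Next, we show that monotonicity is not necessary.

**Theorem 4.3 (Non-monotone potential games).** *Let $H$ be given by (3.2), and let $f,g$ be potential costs with $\mathcal F,\mathcal G\ge-C(1+\|\cdot\|)$ for some $C$. Suppose that $2\tau\ell\le1$ and $4\tau TL_fK^2e^{4\ell T}\le1$. Then, for every initial guess, the iterates are bounded and*

$$
\sum_{j\ge1}|\mathcal A(X^j)|_\tau^2\le8MK^2\big(J(X^0)-\inf J\big).
$$

*Every accumulation point solves (2.2). If the solutions of (2.2) are isolated, the whole sequence converges.*

Monotonicity is not sufficient either. Identify $\mathbb R^2$ with $\mathbb C$, fix $\alpha,\omega>0$, and let

$$
H=\tfrac12|p|^2,\qquad g(x,\mu)=\tfrac\alpha2|x|^2+\omega\,x\cdot\Big(i\int y\,\mathrm d\mu(y)\Big). \tag{4.2}
$$

Here $G(X)=\alpha X+i\omega\,\mathbb E[X]$ is $\alpha$-strongly monotone.

**Proposition 4.4 (A critical horizon).** *For the game (4.2), let*
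$$T_*=\frac{\pi-\arctan(\omega/\alpha)}{\omega}.$$
*If $T<T_*$, then for all large $M$ the sweep converges from every initial guess. If $T>T_*$, then for all large $M$ it fails to converge from Lebesgue-almost every initial guess.*

Note that $T_*<\pi/\omega$, however large $\alpha$ is.

Our characterization uses two further assumptions.

**(A3)** For every partition, $P$ and $Q$ are $C^1$ on $\mathcal V\times\mathcal V$.

**(A4)** $D_pH(x,0,\mu)$ does not depend on $(x,\mu)$.

Assumption (A4) holds for all $H=H_0(p)-f(x,\mu)$. It also holds for every Hamiltonian that is even in $p$, separable or not.

**Theorem 4.5 (Rigidity).** *Let $H$ satisfy (A1)–(A4). Exactly one of the following holds.*

1. *$H=\frac12\mathsf Cp\cdot p+v\cdot p-f(x,\mu)$, where $\mathsf C$ is a constant symmetric positive definite matrix, $v\in\mathbb R^d$, and $f$ is a convex potential cost. In this case, for all convex potential costs $\tilde f,g$ and all $T,M,\xi$, the sweep for $(H-\tilde f,g)$ converges from every initial guess.*

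2. *For every sufficiently small $T$, there are convex potential costs $\tilde f,g$ and a simple initial state $\xi$ such that, for all large $M$, the sweep for $(H-\tilde f,g)$ fails to converge from Lebesgue-almost every initial guess.*

The costs in the second alternative depend on $T$. The resulting games satisfy (A1)–(A2), so their discrete problems are well posed. We do not classify Hamiltonians that violate (A4).

Finally we turn to friction, under the following regularity assumption.

**(A5)** There is $\Lambda\ge0$ such that, for all $Z,h,k\in\mathcal V\times\mathcal V$,
$$\|P(Z+h+k)-P(Z+h)-P(Z+k)+P(Z)\|\le\Lambda\|h\|_{L^\infty}\|k\| .$$

On a fixed partition, this holds whenever $P\in C^{1,1}$. Write $Z_n^*=(X_n^*,Y_{n-1}^*)$, and let $B$ be a number such that

$$
\Lambda\|Z_{n+1}^*-Z_n^*\|_{L^\infty}\le B\tau,\qquad 1\le n<M. \tag{4.3}
$$

For a fixed partition and initial state, (2.2) and (2.3) show that $B$ can be chosen independently of $\tau$. If $P$ is affine, we may take $B=0$.

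Set $x^j=X^j-X^*$ and $u_n^j=(x_n^j-x_{n-1}^j)/\tau$.

**Theorem 4.6 (Convergence with friction).** *Assume (A1)–(A2).*

1. *Assume also (A5) and (4.3). There are $\gamma_0,\kappa>0$, depending only on $T,c_0,L,B$, with the following property. If $\gamma\ge\gamma_0$ and $\tau\le\tau_0(T,c_0,L,\gamma)$, then for every initial guess, $E^j=|u^j|_\tau^2+\kappa\gamma|x^j|_\tau^2$ satisfies*
$$E^{j+1}\le\Big(1+\frac{\tau}{1+\kappa\gamma T^2}\Big)^{-1}E^j .$$

2. *Let $H$ be given by (3.2), with $f,g$ not necessarily potential, and let $\gamma\ge T^{-1}+2T(L_f+L_g^2)$. For all $M,N$ and every initial guess, $E^j=|u^j|_\tau^2+\gamma^2|x^j|_\tau^2$ satisfies*
$$E^{j+1}\le\Big(1+\frac1{4\gamma TM}\Big)^{-1}E^j .$$

In both cases $\max_n\|x^j_n\|^2\le TE^j$, and $O(M\log(1/\varepsilon))$ sweeps reduce $E^j$ by a factor $\varepsilon$. In the second case, the smallest admissible $\gamma$ gives $O\big(M(1+(L_f+L_g^2)T^2)\log(1/\varepsilon)\big)$ sweeps, with an absolute constant.

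## 5 Convergence for potential games

In this section $H$ is given by (3.2), the costs are potential, and $\gamma=0$. Set $w_n^j=(X_n^{j+1}-X_n^j)/\tau$, so that $w_0^j=0$. From (3.1),

$$
Y_{n-1}^{j+1}=-G(X_M^{j+1})-\tau\sum_{m=n}^MF(X_m^{j+1}),\qquad \mathcal A(X^{j+1})_n=-w_{n-1}^j. \tag{5.1}
$$

### 5.1 Dissipation and a sidewise estimate

Write $\mathcal B_{\mathcal F}(U,U')=\mathcal F(U)-\mathcal F(U')-\langle F(U'),U-U'\rangle$, and define $\mathcal B_{\mathcal G}$ in the same way.

**Lemma 5.1 (Energy identity).** *For every $j\ge0$,*

$$
J(X^j)-J(X^{j+1})=\frac\tau2\|w_M^j\|^2+\mathcal B_{\mathcal G}(X_M^j,X_M^{j+1})+\tau\sum_{n=1}^M\mathcal B_{\mathcal F}(X_n^j,X_n^{j+1}).
$$

*Proof.* Replace $U=X_n^j$ by $U'=X_n^{j+1}$ one node at a time, starting from $n=M$.

For $n<M$, the neighbouring values are $a=X_{n-1}^j$ and $b=X_{n+1}^{j+1}$. By (3.3), the kinetic part of $J$ decreases by
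$$\tau^{-1}\langle U-U',U+U'-a-b\rangle=-\tau\langle F(U'),U-U'\rangle .$$
For $n=M$, it decreases by
$$\frac{\|U-U'\|^2}{2\tau}+\frac{\langle U'-a,U-U'\rangle}\tau=\frac\tau2\|w_M^j\|^2-\langle G(U')+\tau F(U'),U-U'\rangle .$$
Adding the changes in the potentials gives the identity. ∎

The identity controls the increments only at the terminal node. The next lemma recovers the other nodes from it.

**Lemma 5.2 (Sidewise estimate).** *For $0\le j\le k$ and $1\le n\le M$,*

$$
\sum_{i=j}^k\|w_n^i\|^2\le K^2\sum_{i=j}^{k+M}\|w_M^i\|^2 .
$$

*Proof.* Subtract the state equations of two consecutive sweeps and use (5.1). For $i\ge0$ this gives

$$
\|w_{n-1}^i-w_n^{i+1}\|\le\tau L_g\|w_M^{i+1}\|+\tau^2L_f\sum_{m=n}^M\|w_m^{i+1}\|. \tag{5.2}
$$

Let $a_n^2=\sum_{i=j}^{k+n}\|w_n^i\|^2$ and $h=\tau\sqrt{L_f}$. By Minkowski's inequality,
$$a_{n-1}\le a_n+\tau L_ga_M+h^2\sum_{m=n}^Ma_m .$$

Consider $\phi_r=(1+r\tau L_g)e^{rh}$. Since $e^h-1\ge h^2$ and $2\cosh h-2\ge h^2$, we have
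$$\phi_0=1,\qquad \phi_1-\phi_0\ge\tau L_g+h^2,\qquad \phi_{r+1}-2\phi_r+\phi_{r-1}\ge h^2\phi_r .$$
Hence $\phi_{r+1}\ge\phi_r+\tau L_g+h^2\sum_{m=0}^r\phi_m$. By induction, $a_{M-r}\le\phi_ra_M\le Ka_M$. ∎

### 5.2 Proof of Theorem 4.1

Let $e_j=J(X^j)-J(X^*)$. By convexity, the terms $\mathcal B$ in Lemma 5.1 are non-negative, so $e_j-e_{j+1}\ge\frac\tau2\|w_M^j\|^2$. Since $J$ is $1$-strongly convex in $V$, (5.1) gives

$$
e_{i+1}\le\tfrac12|\mathcal A(X^{i+1})|_\tau^2=\frac\tau2\sum_{n=1}^{M-1}\|w_n^i\|^2 .
$$

Sum over $j\le i<j+M$, use that $e_i$ is non-increasing, and apply Lemma 5.2:

$$
Me_{j+2M}\le\frac{TK^2}2\sum_{i=j}^{j+2M-1}\|w_M^i\|^2\le MK^2(e_j-e_{j+2M}).
$$

This is (4.1). Strong convexity also gives $\|X_n^j-X_n^*\|^2\le T|V^j-V^*|_\tau^2\le2Te_j$. The bound on $Y$ follows from (5.1). ∎

**Remark 5.1.** The iterates stay in a bounded sublevel set of $J$. The theorem therefore extends to convex potentials with locally Lipschitz gradients, with $L_f,L_g$ computed on that set. This covers the second experiment of [13], where $\mathcal F=0$ and $\mathcal G(X)=\|X\|^4/8$.

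### 5.3 Proof of Theorem 4.3

The lower bounds on the potentials make $J$ coercive. Put
$$\Delta=J(X^0)-\inf J,\qquad D_k=\sum_{j<k}\|w_M^j\|^2,\qquad \eta=2\tau TL_fK^2 .$$
We have $\mathcal B_{\mathcal F}(U,U')\ge-\frac{L_f}2\|U-U'\|^2$, and likewise for $\mathcal G$. Since $\tau L_g\le\frac12$, Lemmas 5.1 and 5.2 give

$$
\frac\tau4\,(D_k-\eta D_{k+M})\le J(X^0)-J(X^k)\le\Delta. \tag{5.3}
$$

To iterate this inequality we need a crude growth bound. By (5.2), $W_j=\max_n\|w_n^j\|$ satisfies
$$W_{j+1}\le(1-\tau\ell)^{-1}W_j\le e^{2\tau\ell}W_j .$$
Since $\eta e^{4\ell T}\le\frac12$, it follows that $\eta^mD_{k+mM}\to0$ as $m\to\infty$. Iterating (5.3) now yields $D_k\le8\Delta/\tau$ for all $k$.

The residual bound follows from (5.1) and Lemma 5.2. By (5.3), $J(X^k)$ is bounded above, so the iterates are bounded. Their accumulation points are zeros of $\mathcal A$.

Finally, Lemma 5.2 gives $X^{j+1}-X^j\to0$, so the set of accumulation points is connected. If the solutions are isolated, it is a single point. ∎

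## 6 Instability and rigidity

### 6.1 The characteristic function

Assume (A1)–(A2), and suppose that $P,Q,G$ are $C^1$ on the particle space. Let $(\bar X,\bar Y)$ solve (2.1), and evaluate the derivatives of $P,Q,G$ along it. For $\lambda\in\mathbb C$, let the matrices $\varphi,\psi$ solve

$$
\dot\varphi=-\lambda\varphi+P_X\varphi+P_Y\psi,\qquad \dot\psi=-Q_X\varphi-Q_Y\psi,\qquad \varphi(T)=I,\quad\psi(T)=-G_X. \tag{6.1}
$$

Define the entire function $\mathcal E(\lambda)=\det\varphi(0)$.

**Lemma 6.1 (Spectrum on fine meshes).** *Let $\lambda_0$ be an isolated zero of $\mathcal E$. For all large $M$, the matrix $D\mathcal S(X^*)$ has an eigenvalue $1+\tau\lambda_M$, where $\lambda_M\to\lambda_0$.*

*If moreover $\operatorname{Re}\lambda_0>0$ and $G$ is strongly monotone, then for all large $M$ the initial guesses from which the sweep converges form a Lebesgue null set.*

*Proof.* The linearized sweep $x\mapsto x^+$ is given by

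$$
x_n^+=x_{n-1}+\tau(P_Xx_n^++P_Yy_{n-1}),\qquad y_{n-1}=y_n+\tau(Q_Xx_n^++Q_Yy_{n-1}), \tag{6.2}
$$

with $x_0=0$ and $y_M=-G_Xx_M^+$.

Evaluate the coefficients at $(X^*,Y^*)$. Starting from $\varphi_M=I$ and $\psi_M=-G_X$, define
$$\psi_{n-1}=(I-\tau Q_Y)^{-1}(\psi_n+\tau Q_X\varphi_n),\qquad \varphi_{n-1}=(1+\tau\lambda)(\varphi_n-\tau P_X\varphi_n-\tau P_Y\psi_{n-1}).$$
If $\varphi_0v=0$ with $v\ne0$ and $1+\tau\lambda\neq0$, then $(\varphi_nv)_{n=1}^M$ is an eigenvector of (6.2) with eigenvalue $1+\tau\lambda$.

By (2.3) and the continuity of the coefficients, this recursion is a consistent one-step method for (6.1). Hence $\det\varphi_0\to\mathcal E$ locally uniformly in $\lambda$, and Hurwitz's theorem gives the first claim.

For the second claim, note that $\mathcal S(X)$ does not depend on $X_M$. It therefore induces a $C^1$ map $\hat{\mathcal S}$ of $(X_1,\dots,X_{M-1})$, whose derivative has the same non-zero eigenvalues.

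We check that $D\hat{\mathcal S}$ is invertible at every point. Suppose that $x_1^+=\dots=x_{M-1}^+=0$ in (6.2). The first equation at $n=1$ gives $y_0=0$, because $P_Y\ge c_0I$. The second then gives $y_1=\dots=y_{M-1}=0$ and $(G_X-\tau Q_X)x_M^+=0$. For small $\tau$, strong monotonicity forces $x_M^+=0$. The first equation now gives $x_1=\dots=x_{M-1}=0$.

We conclude as in [10], using the centre-stable manifold theorem [17, Theorem III.7]. Suppose a $C^1$ local diffeomorphism has a fixed point with an eigenvalue of modulus greater than one. The theorem gives a neighbourhood of that point such that all points whose forward orbits stay in it lie on an embedded disc of positive codimension.

This applies to $\hat{\mathcal S}$ for large $M$. Any convergent orbit of the sweep tends to its unique fixed point, so it eventually lies on the disc. Preimages of null sets under $C^1$ local diffeomorphisms are null, and a countable union finishes the proof. ∎

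**Remark 6.1.** Since $\operatorname{Re}(1+\tau\lambda_M)>1$, the fixed point remains linearly unstable for every under-relaxed map $(1-\theta)I+\theta\mathcal S$ with $0<\theta\le1$.

For the Hamiltonian (3.2), the matrix $z(t)=e^{\lambda(t-T)/2}\varphi(t)$ solves

$$
\ddot z=\Big(\frac{\lambda^2}4+DF(\bar X(t))\Big)z,\qquad z(T)=I,\qquad \dot z(T)=-\frac\lambda2I-G_X. \tag{6.3}
$$

The zeros of $\mathcal E$ are then those of $\det z(0)$.

### 6.2 Proof of Proposition 4.4

Let $b=\alpha+i\omega$ and $E_T(\lambda)=1+b\int_0^Te^{-\lambda r}\,\mathrm dr$. The zeros of $E_T$ are the non-zero solutions of
$$\lambda+b=be^{-\lambda T}.$$
Those with $\operatorname{Re}\lambda\ge0$ satisfy $|\lambda|\le2|b|$, and there are none when $|b|T<1$.

A purely imaginary zero satisfies $|\lambda+b|=|b|$, so it equals $-2i\omega$. This is a zero exactly when $T\in T_*+\frac\pi\omega\mathbb N_0$. At such $T$ it is simple, because $1+T\bar b\neq0$. Implicit differentiation gives

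$$
\operatorname{Re}\Big(\frac{\mathrm d\lambda}{\mathrm dT}\Big)^{-1}=\operatorname{Re}\frac1{2\omega^2+2i\alpha\omega}>0 .
$$

All crossings of the imaginary axis are therefore from left to right. Thus $E_T$ has no zero in the closed right half-plane for $T<T_*$, and has a zero in the open right half-plane for $T>T_*$.

Here (6.1) gives $\varphi(0)=e^{\lambda T}\big(I+G_X\int_0^Te^{-\lambda r}\mathrm dr\big)$, and $b$ is an eigenvalue of $G_X$. So Lemma 6.1 settles the case $T>T_*$.

Let $T<T_*$. The sweep acts separately on means and on centred parts. The centred parts converge by Theorem 4.1, applied with $G(X)=\alpha X$. The mean terminal errors $m_j=\mathbb E[X_M^j-X_M^*]$ satisfy
$$m_j+b\tau\sum_{l=0}^{M-1}m_{j-l}=0,\qquad j\ge M .$$

Suppose this recurrence has a characteristic root $\nu$ with $|\nu|\ge1$, and write $\nu^{-1}=1-\tau\lambda$. Then $\operatorname{Re}\lambda\ge0$ and
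$$1+b\tau\sum_{l<M}(1-\tau\lambda)^l=0 .$$
Multiplying by $\lambda$ shows that $|\lambda|\le2|b|$. If such roots existed for arbitrarily large $M$, a subsequence of the $\lambda$ would converge to a zero of $E_T$ in the closed right half-plane, which is impossible.

Hence $m_j\to0$ for all large $M$. By (3.1), the means at the other nodes converge too. ∎

### 6.3 Proof of Theorem 4.5

We need the following fact, in the spirit of Pólya [16]. It is proved in Appendix A.

**Lemma 6.2.** *Let $k:[0,1]\to(0,\infty)$ be continuous, with $k(0)\ne k(1)$. Then $\hat k(\zeta)=\int_0^1k(r)e^{-\zeta r}\mathrm dr$ has a zero off the imaginary axis.*

Suppose first that $H=\frac12\mathsf Cp\cdot p+v\cdot p-f$. The substitution

$$
x=\mathsf C^{1/2}x',\qquad p+\mathsf C^{-1}v=\mathsf C^{-1/2}p' \tag{6.4}
$$

turns its sweep into the sweep for a Hamiltonian of the form (3.2), with a linear function added to the terminal cost. It preserves both potential structure and displacement monotonicity of costs. Theorem 4.1 therefore gives the convergence in the first alternative, and the two alternatives exclude each other.

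It remains to construct unstable games when $H$ does not have the stated form. We use partitions into sets of equal measure.

*Step 1: $D_pH(x,\cdot,\mu)$ is not affine for some $(x,\mu)$.*

Pointwise limits of affine maps are affine. By approximation we may thus assume that $\mu=\frac1N\sum_i\delta_{x_i}$ has distinct atoms and that $x=x_1$.

Choose $p_0,p_1$ and a unit vector $e$ such that
$$k(r)=e\cdot D^2_{pp}H\big(x_1,p_0+r(p_1-p_0),\mu\big)e$$
satisfies $k(0)\ne k(1)$. After perturbing $e$, we also have $e\cdot(x_i-x_1)\ne0$ for $i\ge2$.

Exchanging $p_0$ and $p_1$ replaces $\hat k(\zeta)$ by $e^{-\zeta}\hat k(-\zeta)$. By Lemma 6.2, we may therefore assume that $\hat k$ has a zero with positive real part. By Hurwitz's theorem, so does $1+\beta\hat k$ for some large $\beta>0$, which we now fix.

Consider the convex potential costs

$$
\tilde f(x)=\frac{(p_0-p_1)\cdot x}T,\qquad g(x)=\tfrac12|x-x_1|^2-p_0\cdot x+\beta\sqrt{T^2+(e\cdot(x-x_1))^2}.
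$$

Solve the Hamiltonian equations for $H-\tilde f$ backwards from $\bar X(T)=(x_i)_i$ and $\bar Y(T)=(-\nabla g(x_i))_i$. Set $\xi=\bar X(0)$, so that $(\bar X,\bar Y)$ solves (2.1).

The terminal momenta stay bounded as $T\to0$, and the first of them equals $p_0$. Hence, uniformly in $r\in[0,1]$,
$$\bar X(T-Tr)=(x_i)_i+O(T),\qquad \bar Y_1(T-Tr)=p_0+r(p_1-p_0)+O(T).$$
Moreover $TG_X\to\beta\Pi$, where $\Pi$ is the orthogonal projection onto the direction $e$ of the first particle.

In (6.1), put $\lambda=\zeta/T$, $\Phi(r)=\varphi(T-Tr)$ and $\Psi(r)=T\psi(T-Tr)$. Then
$$\Phi'=\zeta\Phi-P_Y\Psi-TP_X\Phi,\qquad \Psi'=T^2Q_X\Phi+TQ_Y\Psi,\qquad \Phi(0)=I,\quad\Psi(0)=-TG_X .$$
The derivatives of $P$ and $Q$ are bounded independently of $T$, because $\tilde f$ is linear. It follows that
$$\Phi(1)=e^\zeta\Big(I+\beta\int_0^1e^{-\zeta r}P_Y\,\mathrm dr\;\Pi\Big)+o(1).$$
Since $\Pi$ has rank one and $P_Y$ is block diagonal with blocks $D^2_{pp}H$, we obtain
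$$\mathcal E(\zeta/T)\longrightarrow e^{Nd\zeta}\big(1+\beta\hat k(\zeta)\big)$$
locally uniformly as $T\to0$.

For small $T$, the function $\mathcal E$ thus has an isolated zero with positive real part. As $g$ is strongly convex, Lemma 6.1 gives the second alternative.

*Step 2: reduction to quadratic kinetic energy.*

We may now assume that $D_pH=\mathsf C(x,\mu)p+v$, where $v$ is constant by (A4). The Lipschitz constant of $D_pH$ in $(x,\mu)$ is uniform in $p$, so $\mathsf C$ is constant as well. After the substitution (6.4), $H$ has the form (3.2). The cost $f$ is displacement monotone by (A2).

Suppose that $DF$ is symmetric at every configuration of distinct particles, for every $N$. By continuity it is symmetric at all configurations. Set $\mathcal F(X)=\int_0^1\langle F(rX),X\rangle\,\mathrm dr$. The Poincaré lemma gives
$$\mathcal F(X')-\mathcal F(X)=\int_0^1\langle F(X+r(X'-X)),X'-X\rangle\,\mathrm dr$$
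whenever $X$ and $X'$ are constant on the cubes of a dyadic partition. By density this holds on $L^2$, so $f$ is potential and we are in the first alternative.

*Step 3: $A=DF(\mathbf x)$ is not symmetric at some configuration $\mathbf x=(x_i)_i$ of distinct points.*

Choose $\chi_i\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ equal to $N(x-x_i)$ near $x_i$ and to zero near the other atoms. With $\chi=(\chi_i)_i$, we have $\mathbb E[\chi(X)]=X-\mathbf x$ for $X\in\mathcal V$ near $\mathbf x$.

Choose $\Theta\in C_c^\infty(\mathcal V)$ with $\Theta(h)=-\frac12\langle Ah,h\rangle$ near $0$, and set

$$
\tilde f(x,\mu)=\frac\kappa2|x|^2+D\Theta\Big(\int\chi\,\mathrm d\mu\Big)[\chi(x)],\qquad g(x)=\frac12|x|^2+\sum_i\sqrt{T^8+|x-x_i|^2}.
$$

The cost $\tilde f$ has the potential $\frac\kappa2\|X\|^2+\Theta(\mathbb E[\chi(X)])$, which is convex for a large fixed $\kappa$. The lift of $f+\tilde f$ has derivative
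$$A_0=\kappa I+\tfrac12(A-A^\top)$$
at $\mathbf x$. This matrix has a non-real eigenvalue $\theta_0$.

Define $(\bar X,\bar Y)$ and $\xi$ by solving backwards from $\mathbf x$, as in Step 1. The terminal momenta again stay bounded. Hence, as $T\to0$, the derivative $A(t)$ of the lift of $f+\tilde f$ along $\bar X$ tends to $A_0$ uniformly. Also, $G_X=T^{-4}I+O(1)$.

For $\theta$ in a closed disc about $\theta_0$ that avoids the real axis, let
$$\lambda(\theta)=2\sqrt{-\pi^2T^{-2}-\theta},$$
using the principal branch. This map is holomorphic and injective, with $\operatorname{Re}\lambda>0$ and $\lambda=O(T^{-1})$.

By (6.3), $Z(r)=T^3z(T-Tr)$ solves
$$Z''+\pi^2Z=T^2\big(A(T-Tr)-\theta\big)Z,\qquad Z(0)=T^3I,\qquad Z'(0)=I+O(T^3).$$
So $Z(r)=\pi^{-1}\sin(\pi r)I+O(T^2)$, and Duhamel's formula gives

$$
T^{-2}Z(1)=-TI+\int_0^1\frac{\sin(\pi r)}\pi\big(A(T-Tr)-\theta\big)Z(r)\,\mathrm dr\longrightarrow\frac{A_0-\theta}{2\pi^2},
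$$

uniformly on the disc. By Hurwitz's theorem, $\det Z(1)$ has an isolated zero in the disc for small $T$. Lemma 6.1 again gives the second alternative. ∎

### 6.4 Proof of Proposition 4.2

The idea is to trap a wave near $t=0$, behind a barrier that extends to the absorbing end.

Take $g(x)=x^2/2$. Take a smooth $f$ with $0\le f''\le1$, such that $f(x)=x^2/2$ on $[-1,1]$ and $f''=0$ outside $[-2,2]$. For $\xi>2$, let $\dot{\bar X}=-\sqrt{2f(\bar X)}$ with $\bar X(0)=\xi$. Let $t_2<t_1$ be the times at which $\bar X$ reaches $2$ and $1$.

With $\bar Y=\dot{\bar X}$, this curve solves (2.1) for every $T\ge t_1$. The function $a(t)=f''(\bar X(t))$ vanishes on $[0,t_2]$ and equals $1$ on $[t_1,\infty)$. Since $f$ grows linearly, $t_2\to\infty$ as $\xi\to\infty$.

The Dirichlet operator $-\partial_t^2+a$ on $(0,\infty)$ has essential spectrum $[1,\infty)$. Test it with $\sin(\pi t/t_2)$ on $[0,t_2]$. For large $\xi$, this shows that it has an eigenvalue $k_0^2$ with $0<k_0\le\pi/t_2$. Write $q(k)=\sqrt{1-k^2}$, and fix $\xi$ so large that $q(k_0)>1-\varepsilon/4$.

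For complex $k$ near $k_0$, let $\eta(\cdot,k)$ solve $\ddot\eta=(a-k^2)\eta$ with $\eta=e^{-qt}$ on $[t_1,\infty)$. The holomorphic function $\eta(0,\cdot)$ vanishes at $k_0$. By self-adjointness it does not vanish when $k^2\notin\mathbb R$, so this zero is isolated.

For $\lambda=2ik$, the solution of (6.3) satisfies, on $[t_1,T]$,
$$e^{-qT}z(t)=c_+e^{-qt}+c_-e^{-2qT}e^{qt},\qquad c_\pm=\frac{q\pm(1+ik)}{2q}.$$
Hence $e^{-qT}z\to c_+\eta$ as $T\to\infty$, uniformly for $t\in[0,t_1]$ and $k$ near $k_0$.

Since $c_+(k_0)\ne0$, Hurwitz's theorem gives isolated zeros $k_T\to k_0$ of $z(0)$. For these, and for large $T$,
$$\int_0^T|z|^2\,\mathrm dt\ge\int_0^{t_1}|z|^2\,\mathrm dt\ge c\,e^{(2-\varepsilon/2)T},$$
with $c>0$ independent of $T$.

Multiply (6.3) by $\bar z$, integrate, and take imaginary parts. Using $z(0)=0$, $z(T)=1$ and $\dot z(T)=-1-ik_T$, we get
$$\operatorname{Re}k_T=2\operatorname{Re}k_T\,\operatorname{Im}k_T\int_0^T|z|^2\,\mathrm dt .$$
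Thus $\lambda_T=2ik_T$ has real part $-\big(\int_0^T|z|^2\mathrm dt\big)^{-1}$.

Lemma 6.1 now gives eigenvalues $\nu$ such that, as $M\to\infty$,
$$|\nu|^{4M}\to e^{4T\operatorname{Re}\lambda_T}\ge1-4Tc^{-1}e^{-(2-\varepsilon/2)T}.$$
For large $T$, the right-hand side exceeds $1-e^{-(2-\varepsilon)T}$.

Finally, suppose that (4.1) holds with some factor $\vartheta$. The Hessian of $J$ at $X^*$ is positive definite, so linearizing there gives $|\nu|^{4M}\le\vartheta$. ∎

## 7 Convergence with friction

### 7.1 Two energy relations

Fix $j$, and write $x,u$ for $x^j,u^j$ and $x^+,u^+$ for $x^{j+1},u^{j+1}$. Set
$$y_n=Y_n^{j+1}-Y_n^*,\qquad w_n=\frac{x_n^+-x_n}\tau,\qquad z_n=(x_n^+,y_{n-1}),$$
$$p_n=P(Z_n^*+z_n)-P(Z_n^*),\qquad q_n=Q(Z_n^*+z_n)-Q(Z_n^*).$$
Subtracting (2.2) from (3.1) gives

$$
p_n=u_n+w_n=u_n^++w_{n-1},\qquad y_n-y_{n-1}=\tau(\gamma w_n-q_n),\qquad w_0=0. \tag{7.1}
$$

By (A2), we have $D_n:=\langle p_n,y_{n-1}\rangle-\langle q_n,x_n^+\rangle\ge0$ and $\langle x_M^+,y_M\rangle\le0$. We abbreviate
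$$W^2=\tau\sum_{n=1}^{M-1}\|w_n\|^2,\qquad |y|^2=\tau\sum_{n=0}^{M-1}\|y_n\|^2 .$$
We will repeatedly use the bounds $\|x_n^+\|^2\le T\tau\sum_{m\le n}\|u_m^+\|^2$ and $|x^+|_\tau\le T|u^+|_\tau$.

**Lemma 7.1.** *There hold*

$$
\frac{|u^+|_\tau^2-|u|_\tau^2}\tau=2\langle p_M,w_M\rangle-\|w_M\|^2-2\sum_{n=1}^{M-1}\langle p_{n+1}-p_n,w_n\rangle, \tag{7.2}
$$

$$
\gamma\,\frac{|x^+|_\tau^2-|x|_\tau^2}{2\tau}\le\tau\sum_{n=1}^M\big(\langle w_{n-1},y_{n-1}\rangle-D_n\big). \tag{7.3}
$$

*Proof.* For $n<M$, (7.1) gives
$$\|u_{n+1}^+\|^2-\|u_n\|^2=\|p_{n+1}\|^2-\|p_n\|^2-2\langle p_{n+1}-p_n,w_n\rangle .$$
Sum over $n$, and use $u_1^+=p_1$ and $u_M=p_M-w_M$. This proves (7.2).

Again by (7.1),
$$\langle x_n^+,y_n\rangle-\langle x_{n-1}^+,y_{n-1}\rangle=\tau\big(D_n-\langle w_{n-1},y_{n-1}\rangle+\gamma\langle x_n^+,w_n\rangle\big).$$
The left-hand sides sum to $\langle x_M^+,y_M\rangle\le0$. Since $2\tau\langle x_n^+,w_n\rangle\ge\|x_n^+\|^2-\|x_n\|^2$, we obtain (7.3). ∎

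### 7.2 Proof of Theorem 4.6

*Part 1.* Constants below depend only on $T,c_0,L,B$. In particular, they do not depend on $\gamma$. We take $\tau\le\tau_\dagger$ so small that the sweep is well defined, $\tau L\le\frac12$ and $\gamma\tau L\le\frac16$.

We first estimate (7.2). By strong convexity, $c_0\|y_{n-1}\|\le\|p_n\|+L\|x_n^+\|$. With (7.1) this gives

$$
|x^+|_\tau+|y|\le C(|u^+|_\tau+W). \tag{7.4}
$$

By (A5) and (4.3), $p_{n+1}-p_n$ differs from $P(Z_{n+1}^*+z_{n+1})-P(Z_{n+1}^*+z_n)$ by at most $\tau B\|z_n\|$ in norm. Moreover,
$$z_{n+1}-z_n=\tau(0,\gamma w_n)+\tau(u_{n+1}^+,-q_n).$$
Apply strong convexity to the first increment and Lipschitz continuity to the second:

$$
\langle p_{n+1}-p_n,w_n\rangle\ge\tau\gamma c_0\|w_n\|^2-C\tau\big(\|u_{n+1}^+\|+\|z_n\|\big)\|w_n\|. \tag{7.5}
$$

At the terminal node, (7.1) and $\|y_M\|\le L\|x_M^+\|$ give $\|p_M\|\le C\|x_M^+\|+2L\gamma\tau\|w_M\|$. Therefore
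$$2\langle p_M,w_M\rangle-\|w_M\|^2\le2\|p_M\|^2-\tfrac12\|w_M\|^2\le C\|x_M^+\|^2 .$$
Combining this with (7.2), (7.4) and (7.5), we get

$$
\frac{|u^+|_\tau^2-|u|_\tau^2}\tau\le C_1|u^+|_\tau^2-(2\gamma c_0-C_1)W^2. \tag{7.6}
$$

We next estimate (7.3). Strong convexity and Young's inequality give $D_n\ge\frac{c_0}2\|y_{n-1}\|^2-C\|x_n^+\|^2$. Hence, by (7.1),
$$\|u_n^+\|^2+\|y_{n-1}\|^2\le C\Big(D_n+\|w_{n-1}\|^2+\tau\sum_{m\le n}\|u_m^+\|^2\Big).$$
For $\tau$ small, depending only on $T,c_0,L$, the discrete Grönwall inequality yields
$$|u^+|_\tau^2+|y|^2\le C_2\Big(\tau\sum_nD_n+W^2\Big).$$
Insert this in (7.3), and use $W|y|\le|y|^2/C_2+C_2W^2/4$. The result is

$$
\gamma\,\frac{|x^+|_\tau^2-|x|_\tau^2}\tau\le-\frac2{C_2}|u^+|_\tau^2+C_3W^2. \tag{7.7}
$$

Choose $\kappa=C_2(C_1+1)/2$ and $\gamma_0=(C_1+\kappa C_3)/(2c_0)$. For $\gamma\ge\gamma_0$, adding $\kappa$ times (7.7) to (7.6) gives
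$$E^{j+1}-E^j\le-\tau|u^+|_\tau^2\le-\frac{\tau}{1+\kappa\gamma T^2}\,E^{j+1}.$$

*Part 2.* Now $p_n=y_{n-1}$, $\|q_n\|\le L_f\|x_n^+\|$ and $D_n\ge\|y_{n-1}\|^2$. By (7.1), the right-hand side of (7.2) equals
$$2\langle y_M,w_M\rangle-\|w_M\|^2-2\tau\sum_{n=1}^M\langle\gamma w_n-q_n,w_n\rangle .$$
By Young's inequality and the choice of $\gamma$, this is at most
$$\|y_M\|^2+\frac{|q|_\tau^2}\gamma-\gamma W^2\le\Big(L_g^2T+\frac{L_f^2T^2}\gamma\Big)|u^+|_\tau^2-\gamma W^2\le\frac\gamma2|u^+|_\tau^2-\gamma W^2 .$$

Since $y_{n-1}=u_n^++w_{n-1}$, the right-hand side of (7.3) is at most $\frac12(W^2-|u^+|_\tau^2)$. Add $2\gamma$ times (7.3) to (7.2), and use $\gamma T\ge1$:

$$
E^{j+1}-E^j\le-\frac{\gamma\tau}2|u^+|_\tau^2\le-\frac{\gamma\tau}{2(1+\gamma^2T^2)}E^{j+1}\le-\frac{E^{j+1}}{4\gamma TM}.
$$

This completes the proof. ∎

## Appendix A. Proof of an auxiliary result

*Proof of Lemma 6.2.* The function $\hat k$ is entire of exponential type and positive on the real axis. Suppose that all its zeros are purely imaginary. They then come in pairs $\pm i\theta_n$, and Hadamard's factorization reads
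$$\hat k(\zeta)=\hat k(0)\,e^{-a\zeta}\prod_n\big(1+\zeta^2/\theta_n^2\big)$$
for some real $a$. Thus $e^{a\zeta}\hat k(\zeta)$ is even.

By uniqueness of the Fourier transform, the measure $k(r)\mathbf 1_{[0,1]}(r)\,\mathrm dr$ is symmetric about $a$. Its support is $[0,1]$, so $a=\frac12$. Continuity then gives $k(0)=k(1)$, a contradiction. ∎
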